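# An H-theorem and time-averaged purification for Boltzmann opinion games with generic constant payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Boltzmann equation of Albi, Piu and Reynolds for opinions, convictions and mixed strategies, at a fixed and strictly admissible adaptation rate. Its quasi-invariant limit predicts that mixed strategies can persist forever. We prove that, for a generic constant payoff matrix of any size and every initial strategy distribution except finitely many Dirac masses, the fraction of agents who mix tends to zero in time average. For data of finite entropy, an H-theorem shows that the time spent mixing up to time $T$ is $O(\log T)$, and this order is attained. For the same matrices, every mixed symmetric Nash equilibrium repels when all agents play it, but is Lyapunov stable when realized by a population of pure agents. The time average can be dropped for potential games and, if the data have a density, for three strategies. Under a contraction condition, the opinions follow the equilibrium of the purified population.

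## 1 Introduction

Kinetic models of social behavior start from a binary rule and the associated Boltzmann equation. Their equilibria are usually computed after a quasi-invariant limit, in which interactions are weak and frequent [14, 16]. For agents who adapt mixed strategies, this limit is typically a transport equation on the simplex [13, 15]. Its equilibria describe the original model only if the limit commutes with the passage to large times.

Albi, Piu and Reynolds [1] couple a binary replicator rule with the evolution of public opinions under fixed private convictions. For constant payoffs they solve the limiting strategy equation exactly. They find stationary densities of mixed strategies that remember the initial datum, and opinion profiles that are continuous mixtures over these strategies. They also report a simulation in which all strategies accumulated at the vertices [1, Section 6]. They attribute it to the sampling of partners, and avoid it in that test by letting agents respond to the population mean. We show that, for generic constant payoffs, this accumulation is the long-time behavior of the Boltzmann equation itself, at least in time average.

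Absorption at pure strategies is known in other settings. Börgers and Sarin [3] proved it for two Cross learners, although their dynamics follows the replicator equation on bounded time intervals. There the noise comes from each player's own random action. Jamilov, Scheutzow and Wilke-Berenguer [12] proved convergence to a vertex for independent, identically distributed Volterra operators of a special class. Our binary maps are Volterra operators too, but their law is generated by the population. Pinasco, Rodriguez Cartabia and Saintier [15] treat a Boltzmann equation for zero-sum games, and study large times after the grazing limit. We know of no earlier long-time result for the Boltzmann equation with the replicator rule in general games.

There are two obstacles. First, no noise is added to the strategy update, and all fluctuations disappear when the population gathers at a rest point. Second, the population mean need not converge, so an agent faces an environment that may change forever.

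We measure mixing by $\mathcal M=\int(1-|\sigma|^2)\,dg$, where $g$ is the strategy distribution, and we assume the admissibility condition of [1] with strict inequality. Our main result, Theorem 4.4, concerns constant payoffs satisfying an explicit generic condition. Unless all agents start at the same mixed rest point,
$$\frac1T\int_0^T\mathcal M(g_t)\,dt\to0,\qquad\text{and}\qquad \int_0^T\mathcal M(g_t)\,dt=O(\log T)\ \text{ for data of finite entropy}.$$
The number of strategies is arbitrary and the adaptation rate need not be small. A rock-paper-scissors game attains the logarithm. For generic potential games we prove that every agent converges to a pure strategy, with the same exceptional data. In the two-strategy coexistence regime it follows that the quasi-invariant and long-time limits do not commute.

The logarithmic bound comes from an H-theorem, which also allows payoffs to depend on convictions and on the partner's opinion. In logarithmic coordinates the replicator flow preserves volume [7], whereas the binary rule expands it, whatever the game. The comparison of exponential volume growth with polynomial available volume is due to Cheung and Piliouras [5], who applied it to multiplicative weights in zero-sum games. Rest points are handled with a functional in the spirit of hypocoercivity [17], and singular data with the invasion rates of stochastic ecology [2].

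For general games with four or more strategies, and for singular data with three, we prove only convergence in time average. For singular data we obtain no rate. Payoffs depending on the agent's own opinion are excluded, and an example shows that they can sustain mixing.

Section 2 recalls the model and computes the volume expansion, and Section 3 proves the H-theorem. Section 4 contains the purification theorem. Section 5 treats equilibria and opinion profiles, and Section 6 concludes.

## 2 Microscopic rule and kinetic formulation

Let $K\ge2$, and let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $e_i$ and closed faces $\Delta_F$, $F\subset\{1,\dots,K\}$. We write $|\cdot|$ for the Euclidean norm and $W_1$ for the Wasserstein distance associated with $|\cdot|_1$. Probability measures carry the weak topology. The letters $c,C$ denote positive constants that may change from line to line.

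An agent has an opinion $v\in[-1,1]$, a strategy $\sigma\in\Delta$ and a fixed conviction $u\in[-1,1]$. Against a partner $(v_*,\sigma_*,u_*)$, the updates of [1] are
$$v'=(1-\alpha)v+\alpha\big(\Theta(\sigma)v_*+(1-\Theta(\sigma))u\big)+D(v)\xi,$$
$$\sigma'=R_p\sigma,\qquad (R_p\sigma)_i=\sigma_i(1+z_i),\qquad z_i=p_i-\sigma\cdot p,\qquad p=\beta J\sigma_* .$$
Here $\alpha\in(0,1]$, $\Theta(\sigma)=\theta\cdot\sigma$ with $\theta\in[0,1]^K$, and the centered noise $\xi$ is such that $|v'|\le1$. The payoff matrix $J$ has entries in $[J_{\min},J_{\max}]$, and $\beta>0$ is the adaptation rate. **Throughout, we assume**
$$\kappa:=\beta(J_{\max}-J_{\min})<1 .$$
Then $|z_i|\le\kappa(1-\sigma_i)$, so $R_p$ preserves supports. Moreover,
$$\frac{1+z_i}{1+z_j}=1+\frac{p_i-p_j}{1+z_j}\in[e^{-\ell},e^{\ell}],\qquad \ell:=-\log(1-\kappa). \tag{1}$$

Taking the strategy time scale as the unit of time, the Boltzmann equation is
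$$\frac d{dt}\int\varphi\,df_t=\iint\Big[\frac{\langle\varphi(v',\sigma,u)\rangle-\varphi(v,\sigma,u)}{\tau_v}+\varphi(v,\sigma',u)-\varphi(v,\sigma,u)\Big]df_t\,df_{t,*}. \tag{2}$$
Its right-hand side is a bounded quadratic map on measures. It has a unique global probability solution, which is Lipschitz in total variation. This solution is the law of a *tagged agent*, who updates at the times of two independent Poisson clocks against independent partners drawn from $f_t$.

Let $g_t$ be the strategy marginal and $m(t)$ its mean. A distribution $g$ is *pure* if it is carried by the vertices, that is, if
$$\mathcal M(g):=\int(1-|\sigma|^2)\,dg=2\sum_{i<j}\int\sigma_i\sigma_j\,dg$$
vanishes. The fraction of agents with $\max_i\sigma_i\le1-\epsilon$ is at most $\mathcal M(g)/\epsilon$. We also set
$$M(\sigma)=\operatorname{diag}\sigma-\sigma\sigma^\top,\qquad \operatorname{Var}_\sigma(p)=\sum_i\sigma_iz_i^2=\sum_{i<j}\sigma_i\sigma_j(p_i-p_j)^2 .$$
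Thus $R_p\sigma-\sigma=M(\sigma)p$, and $|R_p\sigma-\sigma|_1\le\kappa(1-|\sigma|^2)$.

### 2.1 The binary rule in logarithmic coordinates

In the interior of $\Delta$ we use $y_i=\log(\sigma_i/\sigma_K)$, $i<K$, for which $dy=d\sigma/\prod_{i\le K}\sigma_i$.

**Lemma 2.1 (Volume expansion).** *If $\max p-\min p\le\kappa$, then $R_p$ is injective. Its Jacobian determinant in the coordinates $y$ is*
$$\chi_p(\sigma)=\sum_{i=1}^K\frac{\sigma_i}{1+z_i},\qquad\text{and}\qquad \log\chi_p(\sigma)\ge\tfrac13\operatorname{Var}_\sigma(p).$$

*Proof.* Injectivity is known for all Volterra operators [9]. Here it is immediate: given $\sigma'$, the number $\bar p=\sigma\cdot p$ solves $\sum_i\sigma_i'/(1+p_i-\bar p)=1$. The left side is strictly increasing on $[\min p,\max p]$, so $\sigma'$ determines $\bar p$ and hence $\sigma$.

Put $w_i=1/(1+z_i)$. Since $\partial\bar p/\partial y_k=\sigma_kz_k$, we have $\partial y_i'/\partial y_k=\delta_{ik}-(w_i-w_K)\sigma_kz_k$. The matrix determinant lemma and $\sum_i\sigma_iz_i=0$ give
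$$\chi_p=1-\sum_{i\le K}w_i\sigma_iz_i=\sum_i\sigma_iw_i=1+\sum_i\frac{\sigma_iz_i^2}{1+z_i}\ge1+\tfrac12\operatorname{Var}_\sigma(p).$$
As $\operatorname{Var}_\sigma(p)\le1/4$, the last assertion follows. ∎

### 2.2 Strategy marginal for constant payoffs

For constant $J$, the marginal solves the closed equation
$$\frac d{dt}\int\varphi\,dg_t=\iint\big[\varphi(R_{\beta J\sigma_*}\sigma)-\varphi(\sigma)\big]\,g_t(d\sigma)\,g_t(d\sigma_*). \tag{3}$$
The Wild expansion shows that its semiflow $S_t$ is jointly continuous on the compact space $\mathcal P(\Delta)$. The mean satisfies
$$\dot m=\beta\int M(\sigma)Jm\,dg_t,\qquad |\dot m|_1\le\kappa\,\mathcal M(g_t). \tag{4}$$

Set $r_i(m)=(Jm)_i-m\cdot Jm$. Suppose that $\kappa\le1/2$ and $\log\sigma_i\in L^1(g_0)$. Following [4], we use $\log(1+z)\ge z-z^2$ to get $\frac d{dt}\int\log\sigma_i\,dg_t\ge\beta r_i(m)-\kappa^2$. Since $\log\sigma_i\le0$,
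$$\limsup_{T\to\infty}\frac1T\int_0^Tr_i(m(t))\,dt\le\beta(J_{\max}-J_{\min})^2. \tag{5}$$

## 3 Entropy dissipation

In this section $J=J(u,v_*,u_*)$ is any measurable payoff with $\kappa<1$ that does not depend on the agent's own opinion. We say that $f_0$ has *finite entropy* if the strategy has a conditional density $g_0(\sigma\mid u)$ with $\mathbb E\log g_0(\sigma_0\mid u)<\infty$. Let $\rho_t(y\mid u)$ be the conditional density of $y_t$, and define
$$\mathcal H(t)=\mathbb E\log\rho_t(y_t\mid u),\qquad \mathcal D(t)=\iint\operatorname{Var}_\sigma(p)\,df_t\,df_{t,*}.$$

**Theorem 3.1 (H-theorem).** *Let $J$ be as above and let $f_0$ have finite entropy. For $0\le s\le T$,*
$$\mathcal H(T)+\frac13\int_s^T\mathcal D\,dt\le\mathcal H(s),\qquad \int_0^T\mathcal D\,dt\le3(K-1)\log(1+\ell T)+C_0,$$
*where $C_0$ depends only on $K$ and $f_0$.*

*Proof.* Apply $ab\le a\log a+e^b$ with $a=g_0$ and $b=\frac12|\log\sigma_i|$. Since $\sigma_i^{-1/2}$ is integrable on $\Delta$, we get $\mathbb E|y_0|_1<\infty$. By (1),
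$$\mathbb E|y_T|_1\le\mathbb E|y_0|_1+(K-1)\ell T .$$
Also $\mathcal H(0)\le\mathbb E\log g_0<\infty$. The moment bound and Gibbs' inequality bound $\mathcal H(t)$ from below for each $t$.

Given $u$, the times and the payoff vectors of the tagged agent's strategy updates are independent of $y_0$. Condition on them and on $u$. By Lemma 2.1, the map $y_0\mapsto y_T$ is injective, and its Jacobian $\mathcal X_T$ is the product of the factors $\chi_p$ along the path. In particular $\rho_T$ exists. For any probability densities $\psi(\cdot\mid u)$, a change of variables gives
$$\mathbb E\,\frac{\psi(y_T\mid u)\,\mathcal X_T}{\rho_0(y_0\mid u)}\le1 .$$
Lemma 2.1 also gives $\mathbb E\log\mathcal X_T\ge\frac13\int_0^T\mathcal D\,dt$. By Jensen's inequality,
$$\mathbb E\log\psi(y_T\mid u)+\frac13\int_0^T\mathcal D\,dt\le\mathcal H(0).$$
The choice $\psi=\rho_T$ proves the first inequality for $s=0$, and the argument can be restarted at any time $s$. The choice $\psi(y)=(2r)^{1-K}e^{-|y|_1/r}$ with $r=1+\ell T$ proves the second. ∎

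**Remark 3.2 (Dependence on the agent's own opinion).** If $J$ depends on $v$, strategies may stay mixed. Take $K=2$, $\theta=(1,0)$, $D=0$, $u=\pm1$, $J_{1j}=uv-\frac12$ and $J_{2j}=0$. Let $f_0$ be invariant under $(v,u)\mapsto(-v,-u)$, with $\mathbb Ey_0^2<\infty$. The mean opinion stays zero, so $Z=y+\beta\tau_vuv/\alpha$ has bounded jumps and drift $\beta(\frac12-\sigma_1)+O(\beta^2)$. For small $\beta$ this gives $\frac d{dt}\mathbb EZ^2\le C-c\,\mathbb E|y|$. The time averages of $\mathbb E|y_t|$ are therefore bounded, and those of $\mathcal M$ do not tend to zero.

## 4 Asymptotic dynamics for constant payoffs

From now on $J$ is constant, and $p=\beta J\sigma_*$ in all integrals over the partner. The dissipation becomes a continuous function on $\mathcal P(\Delta)$:
$$\mathcal D(g)=\sum_{i<j}\int\sigma_i\sigma_j\,g(d\sigma)\int(p_i-p_j)^2\,g(d\sigma_*). \tag{6}$$

### 4.1 Nondegenerate games and zeros of the dissipation

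We call $J$ *nondegenerate* if, for every $\sigma\in\Delta$, the vector $J\sigma$ has at least $K+1-|\operatorname{supp}\sigma|$ distinct entries.

This condition is generic. If it fails at a point with support $F$, then $|F|$ linearly independent differences of entries of $J\sigma$ vanish. The corresponding $|F|\times|F|$ determinant then vanishes, and it is a nonzero polynomial in $J$. For $K=2$ the condition reads $J_{11}\ne J_{21}$, $J_{12}\ne J_{22}$. All the constant matrices in the numerical tests of [1] satisfy it.

A *mixed rest point* is a point $x$ such that $|\operatorname{supp}x|\ge2$ and $Jx$ is constant on $\operatorname{supp}x$. The measure $\delta_x$ is then stationary for (3).

**Lemma 4.1 (Coercivity away from rest points).** *Let $J$ be nondegenerate.*

*(i) If $|F|\ge2$, there is at most one $x\in\Delta_F$ with $Jx$ constant on $F$. Its support is $F$. The entries of $Jx$ outside $F$ differ from each other and from the value on $F$.*

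*(ii) If a compact set $\mathcal K\subset\mathcal P(\Delta)$ contains no $\delta_x$ with $x$ a mixed rest point, then $\mathcal D\ge c\mathcal M$ on $\mathcal K$.*

*Proof.* (i) If $Jx$ is constant on $F$, it has at most $K+1-|F|$ distinct entries. Nondegeneracy forces $\operatorname{supp}x=F$ and equality in this count. The line through two such points would contain a third on the boundary of $\Delta_F$, which is impossible.

(ii) Suppose that $\mathcal D(g)=0$ and $g$ is not pure. Choose a point of $\operatorname{supp}g$ whose support $F$ has maximal size, so that $|F|\ge2$. Let $\sigma_*\in\operatorname{supp}g$ have support $F'$. By (6), $J\sigma_*$ is constant on $F$ and on $F'$. Nondegeneracy gives $|F'|=|F|$ and excludes ties involving an index outside $F$. Hence $F'=F$, and $g=\delta_x$ by (i).

It follows that $\mathcal D$ has a positive lower bound on $\mathcal K\cap\{\mathcal M\ge\epsilon\}$ for every $\epsilon>0$. Each column of $J$ has distinct entries, so the second factors in (6) are bounded below on $\{\mathcal M\le\epsilon\}$ when $\epsilon$ is small. ∎

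### 4.2 Instability of mixed rest points

A mixed rest point may attract in the replicator equation, both within its face and transversally. For equation (3) it always repels.

**Proposition 4.2 (Repulsion).** *Let $J$ be nondegenerate, let $x$ be a mixed rest point, and put $V(g)=\int|\sigma-x|^2dg$. There are $c,\epsilon>0$ such that every solution satisfies*
$$V(g_t)\ge\min\{\epsilon,\;c\,e^{ct}V(g_0)\},\qquad t\ge0 .$$

*Proof.* Let $F=\operatorname{supp}x$, $h=\sigma-x$ and $R=R_{\beta Jx}$. Define
$$\omega(\sigma)=\operatorname{Var}_x(\beta J\sigma),\qquad q=\int\omega\,dg_t .$$
Then $\omega(\sigma)=|Lh|^2$ for a linear map $L$, so $q\le CV$. Moreover, $\omega(\sigma)^{1/2}$ is comparable to the oscillation of $J\sigma$ on $F$. Quantities evaluated at the partner carry a star.

*Step 1: Iterating $R$ detects every displacement.* We claim that, for some $N$,
$$\sum_{n=0}^{N-1}\omega(R^n\sigma)\ge c|h|^2\qquad\text{on }\Delta. \tag{7}$$
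Let $\gamma$ be the vector $\beta Jx$ minus its value on $F$. The derivative $A$ of $R$ at $x$ is the identity on the tangent space of $\Delta_F$, and $A(e_k-x)=(1+\gamma_k)(e_k-x)$ for $k\notin F$. By Lemma 4.1(i), these eigenvalues are distinct and $L$ is injective on the first eigenspace. Also $L(e_k-x)\neq0$, because $Je_k$ has distinct entries. A Vandermonde argument shows that $LA^nh=0$ for $0\le n<K$ implies $h=0$. This proves (7), with $N=K$, in a neighborhood of $x$.

Now suppose that $\omega(R^n\sigma)=0$ for all $n$. By (1), $R^n\sigma$ converges to a point supported on the indices of $\operatorname{supp}\sigma$ that maximize $\gamma$. This point is a vertex or lies in $\Delta_F$, and $\omega$ vanishes there, so it is $x$. The local estimate then gives $R^n\sigma=x$ for large $n$, and injectivity gives $\sigma=x$. Compactness outside the neighborhood completes the proof of (7).

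*Step 2: A first functional.* The polynomial $\phi=\sum_{n=0}^{N-1}(N-n)\,\omega\circ R^n$ satisfies $c|h|^2\le\phi\le C|h|^2$, and its gradient along $\Delta$ is $O(|h|)$. By (7),
$$\phi\circ R-\phi=\sum_{n=1}^N\omega\circ R^n-N\omega\ge c|h|^2-(N+1)\omega .$$
The difference $d=R_p\sigma-R\sigma=\beta M(\sigma)Jh_*$ satisfies $|d|\le C(\omega_*^{1/2}+|h||h_*|)$. Furthermore, $|\phi(R_p\sigma)-\phi(R\sigma)|\le C(|h|+|d|)|d|$. The Cauchy–Schwarz and Young inequalities yield
$$\frac d{dt}\int\phi\,dg_t\ge cV-Cq-CV^{3/2}. \tag{8}$$

*Step 3: Variance inside the face.* Let $\zeta(\sigma)\in\Delta_F$ be the normalized restriction of $\sigma$ to $F$, with $\zeta=x$ if this restriction is zero. Then $|\zeta-x|\le C|h|$. When the restriction is nonzero,
$$\zeta'-\zeta=\frac{M(\zeta)p}{1+(\zeta-\sigma)\cdot p}.$$
The denominator is at least $1-\kappa$, and both $M(\zeta)$ and $M(x)$ annihilate vectors that are constant on $F$. Therefore
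$$\zeta'-\zeta=M(x)p+b,\qquad |b|\le C|h|\,\omega_*^{1/2}.$$
This also holds when the restriction is zero, since then $\zeta'=\zeta$ and $|h|\ge c$.

The vector $M(x)p$ depends only on the partner, and $|M(x)p|^2\ge c\,\omega_*$. Hence
$$\frac d{dt}\mathbb E|\zeta-\mathbb E\zeta|^2=2\,\mathbb E\big[(\zeta-\mathbb E\zeta)\cdot b\big]+\mathbb E|\zeta'-\zeta|^2\ge cq-CV^{3/2}. \tag{9}$$

*Step 4: Conclusion.* For a large constant $\Lambda$, the functional $\mathcal L=\mathbb E\phi+\Lambda\,\mathbb E|\zeta-\mathbb E\zeta|^2$ is comparable to $V$. By (8) and (9), $\dot{\mathcal L}\ge cV-CV^{3/2}$. Thus $\dot{\mathcal L}\ge c\mathcal L$ whenever $\mathcal L$ is below a fixed threshold, which proves the claim. ∎

### 4.3 Dissipation for singular data

The H-theorem gives no information on singular data, such as a population in which everyone starts with the same strategy. We treat them with an extinction argument of the type used in [2].

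**Proposition 4.3 (Vanishing mean dissipation).** *For every constant $J$,*
$$\lim_{T\to\infty}\ \sup_{g\in\mathcal P(\Delta)}\ \frac1T\int_0^T\mathcal D(S_tg)\,dt=0 .$$

*Proof. Step 1: Reduction to ergodic measures.* Let $\sigma_t$ start at any point and update at rate one against partners drawn from $S_tg$. Expanding in the number of updates shows that $X_t=(S_tg,\sigma_t)$ is a Feller process on the compact space $\mathcal P(\Delta)\times\Delta$. Define the continuous function
$$d(g,\sigma)=\int\operatorname{Var}_\sigma(p)\,g(d\sigma_*).$$
If $\sigma_0$ has law $g$, then $\mathbb E\,d(X_t)=\mathcal D(S_tg)$. Limits of mean occupation measures are invariant. It therefore suffices to show that $\int d\,d\pi=0$ for every ergodic invariant probability $\pi$.

The first marginal $\mu$ of $\pi$ is ergodic for $S_t$. Fix $\mu$, and let $\mathcal I$ be the set of invariant probabilities with first marginal $\mu$. Since $\mu$ is extremal, the ergodic components of an element of $\mathcal I$ belong to $\mathcal I$. Each ergodic measure is carried by $\{\operatorname{supp}\sigma=F\}$ for a single set $F$, which we call its face.

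Put $\bar g=\int g\,\mu(dg)$ and $a=\int p\,\bar g(d\sigma_*)$. Write $i\sim j$ if $p_i=p_j$ holds $\bar g$-almost everywhere. These equalities then hold $g$-almost everywhere for every $g$ in the forward invariant set $\operatorname{supp}\mu$. If the face of an ergodic $\pi\in\mathcal I$ lies in one equivalence class, then $\int d\,d\pi=0$.

Suppose that some face does not lie in one class, and choose $\pi\in\mathcal I$ with such a face $F$ of minimal size. Let $i$ minimize $a_i$ over $F$, and set
$$A=\{k\in F:k\sim i\},\qquad B=F\setminus A\ne\emptyset,\qquad s=\sum_{k\in A}\sigma_k .$$
Each update multiplies $s$ by $1+p_i-\sigma\cdot p$. Thus $\log s_t$ has bounded jumps and drift
$$\lambda(g,\sigma)=\int\log(1+p_i-\sigma\cdot p)\,g(d\sigma_*).$$

*Step 2: The drift is negative on $\Delta_B$.* Let $\pi'\in\mathcal I$ be ergodic and carried by $\{\sigma\in\Delta_B\}$. By minimality its face lies in one class. If $j$ belongs to that face, then $j\not\sim i$, and so
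$$\int\lambda\,d\pi'=\int\log(1+p_i-p_j)\,d\bar g<a_i-a_j\le0 .$$
There are finitely many $j$. Hence $\int\lambda\,d\pi'\le-c$ for all $\pi'\in\mathcal I$ carried by $\{\sigma\in\Delta_B\}$.

Call $g\in\operatorname{supp}\mu$ generic if the time averages of $\delta_{S_tg}$ converge to $\mu$. This holds for $\mu$-almost every $g$. For generic $g$, limits of mean occupation measures started in $\{g\}\times\Delta_B$ belong to $\mathcal I$. Consequently,
$$\limsup_{T\to\infty}\ \frac1T\max_{\sigma\in\Delta_B}\mathbb E_{g,\sigma}\int_0^T\lambda(X_t)\,dt\le-c .$$
By Fatou's lemma and continuity, we can fix $T,\delta>0$ such that $\int\Lambda\,d\mu<0$, where
$$\Lambda(g)=\max_{\sigma\in\Delta_F,\ s\le\delta}\ \mathbb E_{g,\sigma}\int_0^T\lambda(X_t)\,dt .$$
Let $G$ be the set of generic $g$ with $\limsup_n\frac1n\sum_{k<n}\Lambda(S_{kT}g)<0$. Then $S_TG\subset G$, and $\mu(G)>0$ by Birkhoff's theorem.

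*Step 3: Small values of $s$ can escape to zero.* Let $g\in G$ and $\operatorname{supp}\sigma_0=F$. As long as $s_{kT}\le\delta$ for $k<n$, the Doob decomposition gives
$$\log s_{nT}\le\log s_0+C(g)-2\epsilon n+N_n .$$
Here $\epsilon=\epsilon(g)>0$, and $N_n$ is a martingale whose increments have second moments bounded independently of the starting point. The Hájek–Rényi inequality for martingales gives
$$\mathbb P(\exists n:\ N_n>r+\epsilon n)\le C\sum_{n\geq1}(r+\epsilon n)^{-2}\le\tfrac12$$
for large $r$. So there is $\delta(g)>0$ such that $s_0\le\delta(g)$ implies $\mathbb P(s_{nT}\to0)\ge1/2$.

*Step 4: Small values of $s$ are accessible.* Choose $j\in B$. Since $a_j\ge a_i$ and $j\not\sim i$, we have $\bar g\{p_j-p_i>\epsilon'\}>0$ for some $\epsilon'>0$. For $g\in G$, partners with $p_j-p_i>\epsilon'$ therefore have positive total intensity on some interval $[0,nT]$.

By (1), each such partner multiplies $s/\sigma_j$ by at most $1-\epsilon'/2$. With positive probability the agent meets any prescribed number of them in $[0,nT]$, and nobody else. Hence $s_{nT}\le\delta(S_{nT}g)$ has positive probability from every $\sigma_0$ with support $F$.

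Steps 3 and 4 give $\mathbb P_\pi(s_{nT}\to0)>0$. This is impossible, because under $\mathbb P_\pi$ all the variables $s_{nT}$ have the same law on $(0,1]$. ∎

### 4.4 The purification theorem

**Theorem 4.4 (Purification).** *Let $K\ge2$, let $J$ be constant and nondegenerate, and let $\kappa<1$. Let $g_0$ be any probability measure on $\Delta$ other than the finitely many Dirac masses at mixed rest points. Then the solution of (3) satisfies*
$$\lim_{T\to\infty}\ \sup_{t\ge0}\ \frac1T\int_t^{t+T}\mathcal M(g_s)\,ds=0 . \tag{10}$$
*If $g_0$ has a density with $\int g_0\log g_0\,d\sigma<\infty$, then, for a constant $C=C(J,\beta,g_0)$,*
$$\int_0^T\mathcal M(g_t)\,dt\le C\log(2+T),\qquad T\ge0. \tag{11}$$
*In particular, the stationary solutions of (3) are exactly the pure distributions and the Dirac masses at mixed rest points.*

*Proof.* By Lemma 4.1(i) there are finitely many mixed rest points. By Proposition 4.2, after a finite time $g_t$ stays in a compact set containing none of their Dirac masses. From that time on, Lemma 4.1(ii) gives $\mathcal M(g_t)\le C\mathcal D(g_t)$.

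Proposition 4.3 now gives (10). Theorem 3.1, applied to a datum $f_0$ in which $u$ is independent of $\sigma$, gives (11). The last assertion follows from (10), since every $R_p$ fixes the vertices. ∎

### 4.5 Three-strategy model

With three strategies the time average can be removed, including for games with cyclic behavior.

**Theorem 4.5 (Purification at all large times).** *Let $K=3$, let $J$ be nondegenerate, and let $g_0$ be absolutely continuous. Then $\mathcal M(g_t)\to0$ as $t\to\infty$.*

*Proof.* Let $g_{t_n}\to g_\infty$ with $t_n\to\infty$. We show that $g_\infty$ charges neither the interior nor an open edge.

*Step 1: The interior.* Regard (3) as a linear equation in which the partners' law $g_t$ is given. In the coordinates $y$, split $g_0$ into a part with bounded density $\rho_0$ and a nonnegative remainder of mass at most $\epsilon$. Let $\rho_t$ be the evolution of the first part. Lemma 2.1 gives $\|(R_p)_\#\rho\|_2^2=\int\rho^2/\chi_p\,dy$. Using $2\langle\rho,\tilde\rho\rangle\le\|\rho\|_2^2+\|\tilde\rho\|_2^2$, we obtain
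$$\frac d{dt}\|\rho_t\|_2^2\le-\iint\rho_t^2\,(1-1/\chi_p)\,dy\,g_t(d\sigma_*).$$
On a compact subset $Q$ of the interior, $1-1/\chi_p\ge c(\max p-\min p)^2$. The right side vanishes only when $\sigma_*$ is an interior rest point. By Proposition 4.2, its $g_t$-integral is bounded below for large $t$.

Hence $t\mapsto\int_Q\rho_t\,dy$ is square integrable. It is also Lipschitz, so it tends to zero. As $Q$ and $\epsilon$ are arbitrary, $g_\infty$ does not charge the interior.

*Step 2: The edges.* Fix an edge $\{i,j\}$ and $L>0$. Along a subsequence $g_{t_n-L}\to\hat g$, so that $g_\infty=S_L\hat g$. By (10), $\int_0^L\mathcal M(S_t\hat g)\,dt=o(L)$.

The columns of $J$ have distinct entries, so for some $\epsilon>0$ we have $g\{|p_i-p_j|<\epsilon\}\le C\mathcal M(g)$ for all $g$. Exchanging $i$ and $j$ if necessary, partners with $p_i-p_j\ge\epsilon$ have total intensity at least $L/4$ on $[0,L]$, once $L$ is large.

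Follow an agent on the open edge, and set $y=\log(\sigma_i/\sigma_j)$. By Lemma 2.1 with two strategies, every update is a map of $y$ with derivative at least one. By (1), each of the special partners increases $y$ by at least $\epsilon'=\log(1+\epsilon/2)$.

Generate the special encounters from a Poisson process of twice the intensity, keeping each point according to a fair coin. Condition on everything except the $N$ coins. Then $y_L$ is a function on $\{0,1\}^N$ that increases by at least $\epsilon'$ whenever a coin changes from $0$ to $1$. As in Erdős's argument [6], the preimage of an interval shorter than $\epsilon'$ is an antichain. By Sperner's theorem it has probability at most $(N+1)^{-1/2}$.

Since $N$ is Poisson with mean at least $L/2$, and supports are preserved, the part $\{|y|\le r\}$ of the edge has $g_\infty$-measure at most $C(1+r)L^{-1/2}$. Let $L\to\infty$, and then $r\to\infty$. ∎

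The heteroclinic game of [1, Section 6] shows that (11) cannot be improved in general.

**Proposition 4.6 (Sharpness).** *Let*
$$J=\begin{pmatrix}0&-2&1\\1&0&-2\\-2&1&0\end{pmatrix}.$$
*There are a smooth density $g_0$, compactly supported in the interior, and constants $c,\beta_0>0$ such that, for $0<\beta<\beta_0$,*
$$\liminf_{T\to\infty}\frac1{\log T}\int_0^T\mathcal M(g_t)\,dt\ge\frac c\beta .$$

*Proof.* All constants below are absolute, and $\beta\le1/6$. The unique symmetric Nash equilibrium is $x=(\frac13,\frac13,\frac13)$, and $(m-x)\cdot Jm=\frac12|m-x|^2$.

*Step 1: The mean stays away from $x$.* Let $U=-\frac13\sum_i\mathbb E\log\sigma_i$. From $\log(1+z)\le z$ we get $\dot U\ge\frac\beta2|m-x|^2$.

Let $\Pi$ be the orthogonal projection onto vectors with zero sum, and put $\hat y=\Pi\log\sigma$. Then $U=\mathbb E\log\sum_ie^{\hat y_i}$. Take $g_0$ supported in $\{|\hat y-Y_0|_\infty\le1\}$, where $Y_0$ has zero sum, and set $Y(t)=Y_0+\beta\int_0^t\Pi Jm\,ds$. The jumps of $\hat y$ equal $\Pi p+O(\beta^2)$. Hence, with $C_1\ge1$,
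$$\mathbb E|\hat y_t-Y(t)|_\infty\le1+C\beta\sqrt t+C\beta^2t\le C_1(1+\beta^2t)=:E(t).$$

Suppose that $U(t)\ge50E(t)$. Since $U\le\max Y+3E$, we have $\max Y\ge47E$, while $\min Y\le0$. Let $k$ and $i$ attain this maximum and minimum. Markov's inequality gives $\mathbb P(\hat y_k-\hat y_i<23E)\le1/12$, and so $m_i\le1/12+e^{-23}<1/6$.

Thus $|m-x|\ge1/6$ and $\dot U\ge\beta/72$, which exceeds $50\dot E$ for small $\beta$. Choose $Y_0$ so that $U(0)\ge50C_1$. Then $U\ge50E$ and $|m-x|\ge1/6$ hold for all times.

*Step 2: The mean keeps moving.* On $\{|m-x|\ge1/6\}$ we have $\max_ir_i(m)\ge c_1>0$. Suppose that $|m(t)-m(T)|_1\le\epsilon$ on $[\epsilon T,T]$. If $i$ maximizes $r_i(m(T))$, then
$$\frac1T\int_0^Tr_i(m)\,dt\ge c_1-C\epsilon\ge c_1/2$$
for a small absolute $\epsilon$. When $9\beta<c_1/2$ and $T$ is large, this contradicts (5).

By (4), therefore, $\int_{\epsilon T}^T\mathcal M\,dt\ge\epsilon/(3\beta)$ for all large $T$. Summing over geometric intervals concludes the proof. ∎

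## 5 Pure equilibria and opinion profiles

### 5.1 Stability and convergence

For $m\in\Delta$, define
$$g^m=\sum_jm_j\delta_{e_j},\qquad b_{ij}(m)=\sum_km_k\log\big(1+\beta(J_{ik}-J_{jk})\big).$$
If $J$ is nondegenerate and $i\ne j$, then
$$b_{ij}(m)<\beta\big((Jm)_i-(Jm)_j\big). \tag{12}$$
We call $J$ a *potential game* if it becomes symmetric after a constant is added to each column. Every two-strategy game has this property.

**Theorem 5.1 (Purified equilibria).** *Let $J$ be nondegenerate.*

*(i) If $b_{ij}(m)<0$ whenever $m_j>0$ and $i\ne j$, then $g^m$ is Lyapunov stable for (3). This applies to every symmetric Nash equilibrium $m$.*

*(ii) Let $J$ be a potential game, and let $g_0$ not be a Dirac mass at a mixed rest point. Then the tagged strategy converges almost surely to a vertex, and $g_t\to g^{m^\infty}$ for some $m^\infty\in\Delta$. If also $\kappa\le1/2$ and all $\log\sigma_i$ belong to $L^1(g_0)$, then*
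$$\max_ir_i(m^\infty)\le\beta(J_{\max}-J_{\min})^2 .$$

*Proof. Step 1: Trapping near the vertices.* Fix $m$, and consider the pairs $(i,j)$ with $m_j>0$ and $i\ne j$. Call a pair *locked* if $b_{ij}(m)<0$. The derivative of $\int(1+p_i-p_j)^\gamma\,dg^m$ at $\gamma=0$ is $b_{ij}(m)$. So there is $\gamma>0$ such that, for all small $r>0$ and all locked pairs,
$$\int(1+p_i-\sigma\cdot p)^\gamma\,g(d\sigma_*)\le1\qquad\text{if }|\sigma-e_j|_1\le r\text{ and }W_1(g,g^m)\le r. \tag{13}$$
Let $g^n_t$ be solutions with $g_0^n\to g^m$. Let $T_n\le\infty$ be the first time at which $W_1(g^n_t,g^m)=r$. Assume that
$$\int_0^{T_n}\!\!\int\sigma_i\sigma_j\,dg_t^n\,dt\to0\qquad\text{for all unlocked pairs}. \tag{14}$$

With probability tending to one, the tagged agent starts within $o(1)$ of some $e_j$ with $m_j>0$. Stop it at $T_n$, or when $|\sigma-e_j|_1$ first exceeds $r$. If $(i,j)$ is locked, (13) makes the stopped process $\sigma_i^\gamma$ a nonnegative supermartingale. If $(i,j)$ is unlocked, each jump of $\sigma_i$ is at most $\sigma_i\le2\sigma_i\sigma_j$ in size, so its expected total variation tends to zero by (14).

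In both cases the supremum of the stopped process $\sigma_i$ tends to zero in probability. Hence $\sup_{t<T_n}|\sigma_t-\sigma_0|\to0$ in probability, and $\sup_{t<T_n}W_1(g_t^n,g^m)\to0$. By continuity, $T_n=\infty$ for large $n$.

*Step 2: Proof of (i).* All pairs are locked, so (14) is vacuous and Step 1 gives stability. At a Nash equilibrium the hypothesis follows from (12).

*Step 3: Proof of (ii).* Let $\tilde J$ be the symmetric matrix associated with $J$. By (4),
$$\frac d{dt}\,\frac12\,m(t)\cdot\tilde Jm(t)=\beta\sum_{i<j}\big((Jm(t))_i-(Jm(t))_j\big)^2\int\sigma_i\sigma_j\,dg_t .$$
The right side is therefore integrable on $[0,\infty)$.

By Theorem 4.4 there are $t_n\to\infty$ and $m^\infty$ with $g_{t_n}\to g^{m^\infty}$. By (12), every unlocked pair for $m^\infty$ satisfies $(Jm^\infty)_i>(Jm^\infty)_j$. For small $r$ this gap is bounded below on the whole ball of radius $r$. Thus (14) holds for $g_t^n=g_{t_n+t}$.

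Step 1 shows that $\sup_{t\ge t_n}|\sigma_t-\sigma_{t_n}|\to0$ in probability. Hence $\sigma_t$ converges almost surely, and its limit has law $g^{m^\infty}$. The final bound follows from (5). ∎

Together with Proposition 4.2, part (i) shows that a mixed equilibrium $x$ of a nondegenerate game repels in the form $\delta_x$ and is stable in the form $g^x$. Its stability in the classical replicator equation [11] plays no role.

**Remark 5.2 (The two limits do not commute).** Take $K=2$ in the coexistence regime $J_{11}<J_{21}$, $J_{12}>J_{22}$, with interior equilibrium $x$, and let $g_0$ have finite entropy. Theorem 5.1(ii) gives $m^\infty=x+O(\beta)$, so
$$\lim_{\beta\to0}\ \lim_{t\to\infty}g_{t/\beta}=x_1\delta_{e_1}+x_2\delta_{e_2}.$$
On bounded intervals of $t$, Taylor expansion and compactness show that $g_{t/\beta}$ converges to the unique solution of the transport equation in [1, Section 3]. That solution tends to a measure with a density [1, Section 5.1]. The two iterated limits are therefore mutually singular.

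For $x_1=0.3$, the limit above has strategy variance $0.21$. This is the value observed in the simulation of [1] mentioned in the introduction, where the transport equation predicts $0.0676$.

### 5.2 Asymptotic opinion distribution

We return to the full equation (2) with constant $J$. Assume that $D$ is Lipschitz and that
$$D(\pm1)=0,\qquad \operatorname{Lip}(D)\,|\xi|\le1-\alpha,\qquad \sup_{t\ge0}\theta\cdot m(t)<1. \tag{15}$$
For $D(v)=1-v^2$, the bound on $\xi$ is the admissibility condition of [1]. The last condition holds if all $\theta_i<1$. It also holds for $\theta=(1,0)$ in the coexistence regime when $m_1(0)<1$, because by (4) the mean moves monotonically towards $x$.

Let $\eta_t^\circ$ be the law of $(e_\iota,u)$, where the label $\iota$ is drawn according to the tagged strategy $\sigma_t$. This is the purified strategy–conviction marginal.

**Theorem 5.3 (Opinions follow the purified population).** *Assume (15), and let $\tau_v>0$ be arbitrary. For each $t$, the opinion part of (2) has a unique stationary solution $f_t^{\rm eq}$ with strategy–conviction marginal $\eta_t^\circ$. Moreover,*
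$$W_1(f_t,f_t^{\rm eq})\le Ce^{-ct}+C\mathcal M(g_t)+C\int_0^te^{-c(t-s)}\mathcal M(g_s)\,ds .$$
*Consequently, the conclusions of Theorems 4.4 and 4.5 on the decay of $\mathcal M(g_t)$ also hold for $W_1(f_t,f_t^{\rm eq})$, under the respective hypotheses.*

*Proof.* By (15), the quantity $(1-\alpha)(v-w)+(D(v)-D(w))\xi$ has the sign of $v-w$ or vanishes. Its expected modulus is therefore $(1-\alpha)|v-w|$.

Consider two opinion processes $v_s,w_s$ with the same conviction, clock and noise, and with strategies $\sigma_s,\tilde\sigma_s$. Let each draw its partners from its own opinion law, and couple the partners optimally. Then $E(s)=\mathbb E|v_s-w_s|$ satisfies
$$\tau_v\dot E\le-\alpha\big(1-\mathbb E\Theta(\sigma_s)\big)E+2\alpha\,\mathbb E|\sigma_s-\tilde\sigma_s|_1. \tag{16}$$

First take equal frozen strategies, with $(\sigma,u)$ of law $\eta_t^\circ$. By (16), the opinion semiflow contracts the complete metric
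$$\int W_1\big(f(\cdot\mid\sigma,u),\tilde f(\cdot\mid\sigma,u)\big)\,d\eta_t^\circ .$$
This gives existence and uniqueness of $f_t^{\rm eq}$.

Next let $(v_s,\sigma_s,u)$ be the tagged agent. Its strategy path is independent of its opinion encounters. We may therefore draw $\iota$ in advance from $\sigma_t$, put $\tilde\sigma_s=e_\iota$, and start $w$ so that $(w_s,e_\iota,u)$ has law $f_t^{\rm eq}$ for every $s$. We have $\mathbb E|\sigma_t-e_\iota|_1=2\mathcal M(g_t)$. The bound on the jumps in Section 2 then gives, for $s\le t$,
$$\mathbb E|\sigma_s-e_\iota|_1\le\int_s^t\mathcal M(g_{s'})\,ds'+2\mathcal M(g_t).$$
Insert this in (16), apply Gronwall's lemma, and use $W_1(f_t,f_t^{\rm eq})\le E(t)+2\mathcal M(g_t)$. ∎

At each conviction, $f_t^{\rm eq}$ is a mixture of at most $K$ opinion profiles, one for each pure strategy. Thus a quasi-equilibrium description, which [1] derives formally for fast opinions, emerges in time average at any ratio of the time scales.

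## 6 Conclusions

For generic constant payoffs and a fixed adaptation rate with $\kappa<1$, the Boltzmann model has no stationary mixed population apart from finitely many repelling Dirac masses. Every other solution becomes pure in time average. For data of finite entropy the total mixing is at most logarithmic, and this order is optimal. The stationary densities of the quasi-invariant equation therefore describe an intermediate regime. Strategic diversity can survive, but as a division of the population among pure behaviors.

Two questions are left open by our arguments. One is whether $\mathcal M(g_t)\to0$ holds without averaging for all nondegenerate games and all nonexceptional data. The other is which payoffs depending on the agent's own opinion can sustain mixing, as in Remark 3.2.

## References

[1] G. Albi, M. Piu, D. N. Reynolds. Kinetic modeling for evolutionary opinion games with replicator-driven strategies. arXiv:2611.37567, 2026.

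[2] M. Benaïm, S. J. Schreiber. Persistence and extinction for stochastic ecological models with internal and external variables. *J. Math. Biol.* 79, 2019.

[3] T. Börgers, R. Sarin. Learning through reinforcement and replicator dynamics. *J. Econom. Theory* 77, 1997.

[4] N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66, 2007.

[5] Y. K. Cheung, G. Piliouras. Chaos, extremism and optimism: volume analysis of learning in games. arXiv:2005.13996, 2020.

[6] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.

[7] I. Eshel, E. Akin. Coevolutionary instability of mixed Nash solutions. *J. Math. Biol.* 18, 1983.

[8] S. N. Ethier, T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986. (Background on Feller processes and invariant measures.)

[9] R. N. Ganikhodzhaev. Quadratic stochastic operators, Lyapunov functions, and tournaments. *Russian Acad. Sci. Sb. Math.* 76, 1993.

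[10] P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980. (Background on martingale inequalities.)

[11] J. Hofbauer, K. Sigmund. *Evolutionary Games and Population Dynamics.* Cambridge University Press, 1998.

[12] U. U. Jamilov, M. Scheutzow, M. Wilke-Berenguer. On the random dynamics of Volterra quadratic operators. arXiv:1401.7840, 2014.

[13] R. Lahkar, R. M. Seymour. Reinforcement learning in population games. *Games Econom. Behav.* 80, 2013.

[14] L. Pareschi, G. Toscani. *Interacting Multiagent Systems.* Oxford University Press, 2013.

[15] J. P. Pinasco, M. Rodriguez Cartabia, N. Saintier. Evolutionary game theory in mixed strategies: from microscopic interactions to kinetic equations. *Kinet. Relat. Models* 14, 2021.

[16] G. Toscani. Kinetic models of opinion formation. *Commun. Math. Sci.* 4, 2006.

[17] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.* 202, 2009.
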